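# Scheduling Uncooperative Users by Collision: A Zero–One Law for Regular Backoff Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWeight scheduling attains the capacity region of a wireless network when every user reports its backlog and follows the schedule. Legacy users do neither. Many of them do react to collisions, however, and a controller can cause collisions. We determine when this suffices to recover the capacity region. We consider slotted networks with arbitrary conflict graphs. Each uncooperative user has Bernoulli arrivals, conflicts with at least one adaptive user, and transmits with probability $1/w_k$ after $k$ consecutive collisions. The rule $1=w_0\le w_1\le\cdots$ is common to these users and is regular, meaning that the ratio of its consecutive partial sums has a limit $b$. We prove a zero–one law with an explicit criterion: either the interior of the cooperative capacity region can be stabilized on every network, or no positive fraction of it can be guaranteed over all networks. Superlinear polynomial backoff is of the first kind, and its controller needs no backlogs or arrival rates. The linear rule $w_k=k+1$ and exponential backoff are of the second kind, even if the controller sees every queue. When uncooperative users do not conflict with each other, the guaranteed fraction is exactly $1/b$ for unbounded rules and zero for bounded ones.

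## I. Introduction

Wireless users that interfere with one another must take turns. Tassiulas and Ephremides [1] showed that MaxWeight scheduling supports every traffic demand in the interior of the convex hull of the conflict-free schedules. Their scheduler reads every queue and commands every transmitter.

Stahlbuhk, Shrader and Modiano [2] asked what can be achieved when some users are *uncooperative*: they report nothing and ignore the controller. The controller directs only the remaining *adaptive* users, which may send dummy packets. In the model of [2], an uncooperative user transmits whenever it has a packet. The inner and outer bounds proved there show that such a user causes a real loss of throughput.

That user ignores collisions, whereas many legacy protocols back off after one. For them, a deliberate collision acts as a crude command. In this work we ask which backoff rules allow a controller to recover the cooperative region by this means alone.

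We answer the question for all regular, nondecreasing, memoryless rules that send a fresh packet at once. The uncooperative users share one rule, have Bernoulli arrivals, and each conflict with some adaptive user. Let $w_k$ be the mean wait after $k$ collisions, let $s_k=w_0+\dots+w_{k-1}$, and let $r$ be the first index with $w_r>1$. We show that the whole interior of the cooperative region can be stabilized on every network if and only if

$$
r<\infty,\qquad \lim_{k\to\infty}\frac{w_k}{s_k}=0,\qquad \limsup_{k\to\infty}\frac{w_k^{\,r+1}}{s_k}=\infty. \tag{1}
$$

If (1) fails, then every fixed positive fraction of the region is unattainable on some large network. We also find the exact guaranteed fraction for *separated* networks, in which no two uncooperative users conflict. The table gives examples.

| Rule $w_k$ | All networks | Separated networks |
|---|---|---|
| bounded, including $w_k\equiv1$ as in [2] | 0 | 0 |
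| $(k+1)^\alpha$ with $0<\alpha\le1$ | 0 | 1 |
| $1,1,2,3,4,\dots$ | 1 | 1 |
| $(k+1)\log(k+e)$, or $(k+1)^\alpha$ with $\alpha>1$, or $e^{\sqrt k}$ | 1 | 1 |
| $b^k$ with $b>1$ | 0 | $1/b$ |

Our policies observe at most which users delivered packets, while our converses allow the controller to see all backlogs and backoff stages. The guaranteed fraction is therefore set by the way legacy users react, and better backlog estimation cannot raise it.

The closest mathematical work is that of Håstad, Leighton and Rogoff [3], on one channel with no controller. They proved that superlinear polynomial backoff is stable at every load below one. For sufficiently many stations, they also proved that linear backoff is unstable at any fixed load, and binary exponential backoff at any fixed load above $1/2$. We borrow two of their ideas: a successful user can capture the channel, and mean waiting times make useful potential functions. Goldberg and MacKenzie [4] extended the positive result to clients sharing several servers. Throughput-optimal random access on general conflict graphs is known when every user runs a protocol designed for the purpose [5], [6]. Here the legacy protocol is fixed, and the converses must defeat every controller.

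The role of $1/b$ as a critical collision probability for exponential backoff is familiar; see [7] for a recent rigorous treatment of saturated users. Aldous [8] used the independence of users on a jammed channel. In his infinite-population model, which differs from ours, all backoff rules are now known to be unstable [9].

The idea of influencing legacy stations through their backoff also has precedents. Acknowledgments have been withheld to restrain or police 802.11 stations [10], [11], and learning agents have been trained to coexist with backoff users [12]. Routing with uncontrollable nodes is studied in [13]. To our knowledge, the rules that permit full throughput have not been characterized before.

Section II gives the model. Section III treats separated networks, including the two user network. Section IV states the zero–one law and constructs the scheduler, and Section V proves the converse.

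## II. Problem Setup

### A. Network Composition

A *network* is a finite conflict graph whose vertex set $V$ consists of adaptive users and $M\ge1$ uncooperative users. Every uncooperative user has an adaptive neighbor; one adaptive user adjacent to all of them is enough. The network is *separated* if no two uncooperative users are adjacent. A channel in [2] is a clique with one uncooperative user, so it is separated.

Time is slotted, and arrivals are independent across users and slots. An uncooperative user $u$ has Bernoulli arrivals of rate $\lambda_u\in(0,1)$. An adaptive user $a$ has bounded i.i.d. arrivals of rate $\lambda_a$. A packet may be sent in the slot in which it arrives. We write $Q_v(t)$ for the backlog of $v$ before the arrivals of slot $t$, with $Q_v(0)=0$, and $D_v(t)$ for the number of packets it delivers before slot $t$.

### B. Channel Behavior and Receiver Feedback

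A transmission succeeds exactly when no neighbor transmits in the same slot. A packet that collides stays in its queue. The controller chooses which adaptive users transmit, and a chosen user with no packet sends a dummy. A slot is *jammed* if all adaptive users transmit and *silent* if none does. No uncooperative user can succeed in a jammed slot.

The *stage* $K_u(t)$ of an uncooperative user is the number of collisions its first queued packet has suffered before slot $t$. It is zero when the queue is empty. A *rule* is a real sequence $1=w_0\le w_1\le\cdots$, shared by all uncooperative users. A user with a packet at stage $k$ attempts transmission with probability $1/w_k$. Put

$$
s_k=\sum_{j<k}w_j,\qquad r=\inf\{k:w_k>1\}.
$$

**Definition 1.** A rule is *regular* if $b=\lim_k s_{k+1}/s_k$ exists in $[1,\infty]$. Equivalently, $s_k/w_k$ tends to $\sigma=1/(b-1)\in[0,\infty]$.

All rules below are regular. Let $\mathcal F_t$ contain everything before slot $t$ and the controller's decision for slot $t$. Given $\mathcal F_t$, the uncooperative users attempt independently with probabilities

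$$
p_u(t)=\begin{cases}1/w_{K_u(t)},&Q_u(t)>0,\\ \lambda_u,&Q_u(t)=0.\end{cases}
$$

This probability stays constant until $u$ next attempts. We write $y_v(t)$ for the conditional probability that $v$ transmits successfully in slot $t$.

A controller with *success feedback* learns after each slot which users delivered packets. A controller with *full observation* knows the entire past. Every policy below uses at most success feedback, and every converse permits full observation and knowledge of the rates.

### C. Queue Stability

**Definition 2.** User $v$ is *rate stable* if $Q_v(t)/t\to0$ almost surely. It is *strongly stable* if $\sup_T T^{-1}\sum_{t<T}E[Q_v(t)]<\infty$. The network is *stable* if all its users are rate stable.

In a stable network $D_v(t)/t\to\lambda_v$ almost surely and in mean.

We say that $v$ is *offered* $Y$ in a time interval if it either delivers at least $Y$ packets there or has $Q_v=0$ at some slot boundary of the interval. The following criterion is a standard quadratic drift argument (cf. [14]), proved in Appendix A.

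**Lemma 1.** Let stopping times divide time into frames of lengths $T_m\ge1$. Suppose that $v$ is offered $Y_m\in[0,C]$ in frame $m$ and that, conditionally on the preceding frames,

$$
E[T_m^2]\le C,\qquad E[Y_m]\ge\lambda_vE[T_m]+1.
$$

Then $v$ is strongly stable and rate stable.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the network, the rule and the rates.

### D. Objective

The *cooperative region* $\mathcal C$ is the convex hull of the indicator vectors of the independent sets, and $\mathcal C^\circ$ is its interior. The users that deliver packets in a slot form an independent set. Hence $D(t)/t\in\mathcal C$, and no rate vector outside $\mathcal C$ can be stabilized. If all users cooperate, MaxWeight stabilizes $\mathcal C^\circ$.

**Definition 3.** The *efficiency* $\gamma_{\rm all}$ of a rule is the supremum of those $\gamma\in(0,1]$ for which every $\lambda\in\gamma\,\mathcal C^\circ$ can be stabilized in every network. It is zero if there is no such $\gamma$. The efficiency $\gamma_{\rm sep}$ is defined in the same way over separated networks.

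Our objective is to compute both numbers.

### E. Drift of the Backoff Stage

We measure how far a user has backed off by $Z_u(t)=s_{K_u(t)}$. Write $\Delta$ for the change over one slot, and let $o_u(t)$ be the conditional probability that no neighbor of $u$ transmits. At stage $k$, a collision raises $Z_u$ by $w_k$ and a success lowers it by $s_k$. Therefore

$$
E[\Delta Z_u\mid\mathcal F_t]\le 1-o_u-o_u\,\frac{s_k}{w_k}, \tag{2}
$$

with equality if $Q_u(t)>0$. The expected upward jump of $Z_u$ is at most one per slot.

**Lemma 2.** Suppose that $b>1$ and the network is stable. Let $F$ be a function of the stages with $0\le F\le C\max_uZ_u$. If $E[\Delta F\mid\mathcal F_t]\ge g(t)$ for a uniformly bounded adapted process $g$, then

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}E[g(t)]\le0.
$$

*Proof.* Fix $\eta\in(0,1)$, and let $\nu$ be the first time at which some user has $w_{K_u}>\eta T$. Given $\nu\le T$, that user makes no attempt in the next $\lfloor\eta T/2\rfloor$ slots with probability at least $1/2$. Stability gives $\max_{t\le2T}|D_u(t)-\lambda_ut|=o(T)$ almost surely, so such a pause has vanishing probability. Thus $P(\nu\le T)\to0$.

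Since $b>1$, we have $s_{k+1}\le Cw_k$ for all $k$. Stages rise by at most one per slot, so $F(T\wedge\nu)\le C\eta T$ with $C$ independent of $\eta$. Summing the drift up to $T\wedge\nu$ gives $\sum_{t<T}E[g(t)]\le C\eta T+o(T)$. Let $\eta\to0$. ∎

## III. Networks Without Conflicts Between Uncooperative Users

**Theorem 1.** For a regular rule, $\gamma_{\rm sep}=1/b$ if the rule is unbounded, where $1/\infty=0$. If the rule is bounded, then $\gamma_{\rm sep}=0$.

### A. Lower Bound on the Efficiency

The lower bound follows from a stronger statement, in which only the adaptive users lose throughput.

**Proposition 1.** Consider a separated network and an unbounded regular rule with $b<\infty$. Suppose that multiplying the adaptive coordinates of $\lambda$ by $b$ gives a point of $\mathcal C^\circ$. Then a periodic schedule, which depends on $\lambda$ but uses no feedback, stabilizes the network.

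*Proof.* Choose $b'>b$ and $\epsilon>0$ so that the vector with coordinates $b'(\lambda_a+\epsilon)$ and $\lambda_u+\epsilon$ lies in $\mathcal C$. Write it as a convex combination $\sum_{j=1}^J\alpha_j\mathbf 1_{I_j}$ of independent sets. A period of $P$ slots contains $J$ blocks. Block $j$ has $\lfloor\alpha_jP/b'\rfloor$ consecutive slots, in which the adaptive members of $I_j$ transmit. The other slots are silent.

Consider an adaptive user $a$ and a block in which it transmits. Every attempt by an uncooperative neighbor in that block fails. For any $k$, that neighbor therefore makes at most $k+P/w_k$ attempts in expectation. The expected number of successful transmissions by $a$ in a period is at least

$$
(\lambda_a+\epsilon)P-J-JM(k+P/w_k).
$$

Taking $k$ large and then $P$ large, Lemma 1 applies to $a$.

Now consider an uncooperative user $u$. Call a slot *blocked* if a neighbor of $u$ transmits. A period has at most $(1-\lambda_u-\epsilon)P/b'$ blocked slots. Choose $C_0$ with $w_k\le(b'-1)s_k+C_0$ for all $k$, and set

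$$
\Theta=Q_u+(b'-1)Z_u+C_0\mathbf 1\{K_u\ge1\}.
$$

If $Q_u>0$, the drift of $\Theta$ is at most $\lambda_u-1$ in an unblocked slot. In a blocked slot it is at most $\lambda_u-1+b'+C_0\mathbf 1\{K_u=0\}$, and the last term occurs at most once per block. If $Q_u=0$, the drift is at most $b'+C_0$. Over one period the drift is thus at most

$$
-\epsilon P+JC_0+(b'+C_0+1)\,E[\text{number of slots with }Q_u=0].
$$

The last expectation is zero if the period starts with $Q_u\ge P$. It is at most $P^2/w_k$ if the period starts at stage $k\ge1$. For large $P$, the drift is therefore at most $-1$ outside a finite set of states $(Q_u,K_u)$, which we take to include $(0,0)$.

These states, sampled once per period, form a Markov chain. By Foster's criterion, excursions from the finite set have finite mean length. Their lengths have only finitely many conditional laws, so the $j$th lasts $o(j)$ periods almost surely, by the Borel–Cantelli lemma. Since $Q_u$ grows by at most $P$ per period, $u$ is rate stable. ∎

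### B. Upper Bound on the Efficiency

The converses for both efficiencies use $n$ pairwise nonadjacent uncooperative users $1,\dots,n$, called *leaves*, each of rate $\epsilon$. Let $\pi(t)=\prod_i(1-p_i(t))$ be the probability that no leaf attempts. Call slot $t$ *quiet* if $\sum_ip_i(t)\le\sqrt n$.

Fix a stage $k_0\ge1$, and let $\phi(t)$ be the fraction of leaves below that stage. If the slot is not quiet, then $\pi\le e^{-\sqrt n}$. If it is quiet, then $\phi\le\max(w_{k_0},1/\epsilon)/\sqrt n$. In either case

$$
\pi(t)\phi(t)\le\zeta_n:=e^{-\sqrt n}+\frac{\max(w_{k_0},1/\epsilon)}{\sqrt n}, \tag{3}
$$

and $\zeta_n\to0$.

*Proof of Theorem 1.* Proposition 1 gives the lower bound. For the upper bound, join one adaptive user $a$ to $n$ leaves. The cooperative region is $\lambda_a+\max_i\lambda_i\le1$.

If the rule is bounded, then $\pi\le(1-\min(\epsilon,1/\sup_kw_k))^n$. No fixed $\lambda_a>0$ can be supported for large $n$, so $\gamma_{\rm sep}=0$.

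It remains to treat $b>1$. Fix $\delta>0$, choose $k_0$ with $s_k/w_k\le\sigma+\delta$ for $k\ge k_0$, and put

$$
F=\frac1n\sum_i(Z_i-s_{k_0})^+.
$$

If $a$ transmits, then $y_a=\pi$, and the drift of $F$ is $1-\phi\ge\pi-\pi\phi\ge y_a-\zeta_n$. Otherwise $y_a=0$ and the drift is at least $-(\sigma+\delta)$. Hence

$$
E[\Delta F\mid\mathcal F_t]\ge y_a-(\sigma+\delta)(1-y_a)-\zeta_n.
$$

By Lemma 2, stability requires $(1+\sigma+\delta)\lambda_a\le\sigma+\delta+\zeta_n$. Since $\sigma/(1+\sigma)=1/b$, every $\lambda_a>1/b$ is unattainable for large $n$, however small the fixed $\epsilon>0$ is. Thus $\gamma_{\rm sep}\le1/b$. ∎

### C. The Two User Network

Consider one adaptive user and one uncooperative user on a single channel. With $w_k\equiv1$, as in [2], each adaptive transmission succeeds with probability at most $1-\lambda_u$. Stability then requires $\lambda_a\le(1-\lambda_u)^2$. Under exponential backoff, the limit is linear in the spare capacity.

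**Proposition 2.** Let $w_k=b^k$ with $1<b<\infty$, and let $\lambda_u\ge(b-1)/(2b-1)$. The supremum of the stabilizable rates $\lambda_a$ is $(1-\lambda_u)/b$.

*Proof.* Proposition 1 gives achievability. For the converse, let $F=(b-1)Z_u=w_{K_u}-1$. There are four cases.

| Case | Drift of $F$ | $by_a+y_u-1$ |
|---|---|---|
| $Q_u>0$, silent | $p_u-1$ | $p_u-1$ |
| $Q_u>0$, jammed | $b-1$ | $b(1-p_u)-1$ |
| $Q_u=0$, silent | $0$ | $\lambda_u-1$ |
| $Q_u=0$, jammed | $\lambda_u(b-1)$ | $b(1-\lambda_u)-1$ |

In each row the drift is at least the last entry. In the fourth row this is the assumption on $\lambda_u$. Lemma 2 gives $b\lambda_a+\lambda_u\le1$. ∎

For binary exponential backoff, the boundary is therefore exactly $(1-\lambda_u)/2$ when $\lambda_u\ge1/3$.

## IV. Networks with Arbitrary Conflicts

### A. Characterizing the Efficiency

Call a rule *steerable* if it satisfies (1). A steerable rule is unbounded and has $b=1$.

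**Theorem 2 (Zero–one law).** For a regular rule, $\gamma_{\rm all}=1$ if the rule is steerable, and $\gamma_{\rm all}=0$ otherwise.

The first half follows from the next theorem. The second half follows from Theorem 4 in Section V.

**Theorem 3.** Consider any network and a steerable rule.

(a) There is one controller that stabilizes every $\lambda\in\mathcal C^\circ$. It knows only the graph and the rule, and uses success feedback.

(b) A controller with success feedback that also knows $\lambda\in\mathcal C^\circ$ can make every user strongly stable.

The controller may be unable to address uncooperative users individually, since one adaptive user may conflict with all of them. It therefore drives them all into deep backoff and lets them race to return. If the winners are the users it wants, it leaves them alone, and their transmissions keep their neighbors backed off. Otherwise it tries again.

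The two limits in (1) play different roles. The condition $w_k\ll s_k$ makes it much faster to bring a user back from stage $k$ than to drive it there. The condition $s_k\ll w_k^{r+1}$ lets a winner keep the channel for much longer than the race took to prepare.

### B. Jam-and-Hold Scheduling

Let $\kappa=M(r+1)$. Call a state *settled* if every stage is at most $\kappa$. Backlogs in a settled state are arbitrary, and the initial state is settled.

Put $x_k=(w_k^{r+1}/s_k)^{1/3}$. By (1), there is an infinite set $\mathcal K$ of indices $k\ge\kappa$ along which $x_k\ge1$ and $x_k\to\infty$. For $k\in\mathcal K$, set $\tau=\lceil x_ks_k\rceil$ and $\ell=\lceil x_k^2s_k\rceil$. Then $\kappa\le\tau\le\ell$ and, as $k\to\infty$ in $\mathcal K$,

$$
s_k=o(\tau),\qquad\tau=o(\ell),\qquad\ell=o(w_k^{r+1}). \tag{4}
$$

A *trial* has an independent set $I$ as its target and consists of four steps.

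1. **Jam.** Jam $\tau$ slots.
2. **Race.** For $\tau$ slots, let exactly the adaptive members of $I$ transmit. The trial *passes* if each uncooperative member of $I$ succeeds during the race, before any of its uncooperative neighbors does.
3. **Hold.** If the trial passes, let the same adaptive users transmit for $\ell$ more slots.
4. **Reset.** Run *rounds*, each consisting of $r$ jammed slots followed by one silent slot. Stop once at least $M$ rounds have been run and every uncooperative user has succeeded within the last $M$ rounds.

Every trial ends in a settled state. A *frame* with target $I$ repeats trials until it has completed one that passes.

The controller of Theorem 3(a) runs frames $m=0,1,\dots$, starting at times $t_m$. Frame $m$ uses an index $k(m)\in\mathcal K$, where $k(m)\to\infty$ so slowly that the hold length satisfies $\ell_m=O(m^{1/4})$. The controller computes the past throughputs $\rho(m)=D(t_m)/t_m$, with $\rho(0)=0$, and sets

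$$
\delta_m=\max\{\delta\ge0:\rho(m)+\delta\mathbf 1\in\mathcal C\},\qquad z(m)=\rho(m)+\delta_m\mathbf 1. \tag{5}
$$

It then draws a target $I$ with $P(v\in I)=z_v(m)$ for every $v$. Each user is thus allotted the throughput it has received so far, plus the largest feasible common margin.

### C. Throughput-Stability of Jam-and-Hold

We first show that a frame behaves almost like $\ell$ slots of cooperative service for its target. We then show that the margin in (5) raises each throughput to the arrival rate.

**Lemma 3.** Start a reset in any state, let $\Phi=\sum_uZ_u$ at its start, and let $R$ be its duration. For every $\delta>0$ there is a constant $C_\delta$ such that

$$
E[R]\le\delta\Phi+C_\delta.
$$

Moreover, $E[R^2]\le C(\Phi+1)^2$.

Appendix B contains the proof. In the next lemma, limits are taken as $k\to\infty$ in $\mathcal K$, and constants do not depend on $k$.

**Lemma 4.** Uniformly over settled initial states and targets $I$, the length $T$ of a frame satisfies

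$$
T\ge\ell,\qquad E[T]\le(1+o(1))\ell,\qquad E[T^2]\le C\ell^2.
$$

Each $v\in I$ is offered an amount $Y_v\in[0,\ell]$ in the frame, with $E[Y_v]\ge(1-o(1))\ell$.

Appendix C contains the proof. For $v\notin I$ we set $Y_v=0$.

*Proof of Theorem 3.* Choose $\epsilon>0$ with $\lambda+2\epsilon\mathbf 1\in\mathcal C$.

For (b), use one fixed index $k$ and draw targets independently with $P(v\in I)=\lambda_v+\epsilon$. By Lemma 4,

$$
E[Y_v]-\lambda_vE[T]\ge(\epsilon-o(1))\ell.
$$

Lemma 1 applies when $k$ is large.

For (a), fix a user $v$. Let $T_m$ and $Y_m$ be the length of frame $m$ and its offer to $v$, and put $\xi_m=Y_m-z_v(m)T_m$. Condition on the history before the target of frame $m$ is drawn. By Lemma 4, the conditional mean of $\xi_m$ is at least $-o(\ell_m)$, and its conditional second moment is $O(\sqrt m)$.

By the martingale strong law, the partial sums of the centered variables are $o(m)$ almost surely. Also $t_m\ge\sum_{j<m}\ell_j\ge m$. It follows that, almost surely and uniformly in $i\le m$,

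$$
\sum_{j=i}^{m-1}Y_j\ge\sum_{j=i}^{m-1}z_v(j)T_j-o(t_m). \tag{6}
$$

Since $\sum_{m\ge1}E[T_m^2]/m^2<\infty$, we also have $t_{m+1}/t_m\to1$ almost surely. Fix a sample path on which these facts hold and all arrivals obey the strong law.

Departures cannot exceed arrivals, so eventually $\rho(m)\le\lambda+\epsilon\mathbf 1$. The region $\mathcal C$ contains every nonnegative vector below one of its points. Hence $\delta_m\ge\epsilon$ for all large $m$.

Suppose that $\rho_*=\liminf_m\rho_v(m)$ is smaller than $\lambda_v$, and put $\eta=(\lambda_v-\rho_*)/2$. Let $m\to\infty$ along a subsequence with $\rho_v(m)\to\rho_*$. Let $i$ be the first frame with $t_i\ge(1-\eta)t_m$, so that $t_i/t_m\to1-\eta$.

The number of arrivals to $v$ before $t_i$ is $(\lambda_v(1-\eta)+o(1))t_m$. This exceeds $D_v(t_m)=(\rho_*+o(1))t_m$ for large $m$. The queue of $v$ is therefore nonempty throughout $[t_i,t_m]$, and $v$ delivers at least $Y_j$ packets in each frame $j$ of that interval. By (5) and (6),

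$$
D_v(t_m)\ge\rho_*t_i+(\rho_*+\epsilon)(t_m-t_i)-o(t_m)=(\rho_*+\epsilon\eta-o(1))\,t_m.
$$

This contradicts $\rho_v(m)\to\rho_*$. Hence $\rho_v(m)\to\lambda_v$. Because $t_{m+1}/t_m\to1$, we conclude that $D_v(t)/t\to\lambda_v$ and $Q_v(t)/t\to0$. ∎

### D. Truncated Exponential Backoff

A bounded rule has efficiency zero because Definition 3 allows arbitrarily large networks. On a fixed network, binary exponential backoff with a large cap loses arbitrarily little.

**Corollary 1.** Fix a network and $\lambda\in\mathcal C^\circ$. For all sufficiently large $k$, under the rule $w_j=2^{\min(j,k)}$, a controller that knows $\lambda$ and uses success feedback can make every user strongly stable.

The proof is at the end of Appendix C.

## V. Backoff Rules That Cannot Be Steered

One family of networks defeats every other regular rule. The network $G_n$ has an uncooperative *hub* $h$ adjacent to $n$ leaves, and one adaptive user $a$ adjacent to the hub and to all leaves. Its cooperative region is

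$$
\lambda_a+\lambda_h+\max_i\lambda_i\le1.
$$

**Theorem 4.** Let the rule be regular and not steerable, and let $0<\epsilon<1/3$. For some $n$, no controller stabilizes $G_n$ when all rates equal $\epsilon$, even with full observation.

This rate vector lies in $\gamma\,\mathcal C^\circ$ whenever $3\epsilon<\gamma$, so Theorem 4 completes the proof of Theorem 2.

If $r=\infty$, the hub and a leaf eventually receive packets in the same slot and then collide forever. Two cases remain: either $b>1$, or $r<\infty$ and $w_k^{r+1}/s_k$ is bounded for $k\ge1$. We keep the notation of Section III-B. Constants in this section do not depend on $n$ or on the controller.

### A. Rules That Grow Too Quickly

While the leaves are served, the hub backs off further than they do. We show that the controller cannot undo this difference. Jamming pushes hub and leaves back at the same mean rate, and silence brings deeply backed-off users forward at nearly the same mean rate.

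*Proof of Theorem 4 when $b>1$.* Suppose that $G_n$ is stable. Choose $\delta>0$ with $(\sigma+5)\delta<\epsilon$. Choose $k_0\ge1$ so that $1/w_k\le\delta$ and $|s_k/w_k-\sigma|\le\delta$ for all $k\ge k_0$. Define

$$
F=\frac1n\sum_i(Z_h-Z_i-s_{k_0})^+,\qquad\chi_i=\mathbf 1\{Z_h>Z_i+s_{k_0}\}.
$$

By convexity, the increment of the $i$th summand is at least $\chi_i(\Delta Z_h-\Delta Z_i)$.

Suppose that $\chi_i=1$. The hub is then nonempty and above stage $k_0$. In a jammed slot, (2) gives $E[\Delta Z_h-\Delta Z_i\mid\mathcal F_t]\ge0=y_i$. In a silent slot, $o_h=\pi$ and $o_i\ge1-\delta$, so

$$
E[\Delta Z_h-\Delta Z_i\mid\mathcal F_t]\ge(1-\pi)-\pi(\sigma+\delta)-\delta+(1-\delta)\frac{s_{K_i}}{w_{K_i}}.
$$

We have $1-\pi\ge p_i\ge y_i$. If $K_i\ge k_0$, the right side is at least $y_i-(\sigma+3)\delta$. If $K_i<k_0$, it is at least $y_i-2\delta-\sigma\pi$. Averaging over the leaves and using (3),

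$$
E[\Delta F\mid\mathcal F_t]\ge\frac1n\sum_i\chi_iy_i-(\sigma+3)\delta-\sigma\zeta_n.
$$

If $\chi_i=0$, then either $K_i\ge k_0$, which gives $y_i\le\delta$, or $Z_h\le2s_{k_0}\le s_{2k_0}$. With $\bar y=n^{-1}\sum_iy_i$, we obtain

$$
E[\Delta F\mid\mathcal F_t]\ge\bar y-\bar y\,\mathbf 1\{K_h\le2k_0\}-(\sigma+4)\delta-\sigma\zeta_n. \tag{7}
$$

We next show that the second term is small in expectation. Suppose that $K_h(t)\le2k_0$ and the hub had no success in the preceding $d$ slots. It then made at most $2k_0$ attempts in those slots, although its attempt probability was at least $\min(\epsilon,1/w_{2k_0})$ in each. Choose $d$, independently of $n$, so that this event has probability at most $\delta$.

The probability that the hub succeeded in one of those $d$ slots while that slot was not quiet is at most $de^{-\sqrt n}$. The remaining possibility is that some slot $t'\in[t-d,t)$ was quiet. Given that a specified $t'$ is quiet, the expected number of leaves that attempt at least once in $[t',t]$ is at most $(d+1)\sqrt n$. This holds because a leaf's attempt probability is constant until it attempts.

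Since $\bar y(t)$ is the conditional mean fraction of leaves that succeed in slot $t$, for $t\ge d$ we get

$$
E\big[\bar y(t)\mathbf 1\{K_h(t)\le2k_0\}\big]\le\delta+de^{-\sqrt n}+\frac{d(d+1)}{\sqrt n}.
$$

By stability, the time average of $E[\bar y(t)]$ tends to $\epsilon$. Lemma 2 and (7) now give

$$
\epsilon\le(\sigma+5)\delta+\sigma\zeta_n+de^{-\sqrt n}+\frac{d(d+1)}{\sqrt n},
$$

which is false for large $n$. ∎

### B. Rules That Grow Too Slowly

The hub has an appreciable chance of success only when most leaves are deep in backoff. Each success then risks a run of $r$ collisions, after which the hub no longer shuts the leaves out. We show that such runs bring the leaves back faster than any controller can push them away.

*Proof of Theorem 4 when $r<\infty$ and $w_k^{r+1}\le C_1s_k$ for all $k\ge1$.* Take $n$ to be a large multiple of $4r$. Let $H(T)$ be the expected number of hub successes in quiet slots before $T$.

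In a quiet slot $t$, at least $n/2$ leaves have $p_i\le2/\sqrt n<\epsilon$. These leaves are nonempty and have positive stages. Select $n/2$ of them and order them by $w_{K_i}$. Let $\omega_t\ge\sqrt n/2$ be the value in position $n/4$. Divide the first $n/4$ leaves into $r$ equal groups, and call the last $n/4$ leaves *slow*.

Let $\mathcal E_t$ be the event that all of the following hold:

- slot $t$ is quiet and the hub succeeds in it;
- the hub receives a packet in slot $t+1$;
- for each $j=1,\dots,r$, some leaf of group $j$ makes its next attempt in slot $t+j$.

Given $\mathcal F_t$ and the hub's success, the next attempt times of the selected leaves are independent geometric variables, whatever the controller does. A leaf of group $j$ makes its next attempt at $t+j$ with probability at least $2^{-r}/\omega_t$. For large $n$, some leaf of that group does so with probability at least

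$$
\frac12\min\Big(1,\frac{2^{-r}n}{4r\,\omega_t}\Big)\ge\frac{\sqrt n}{4\omega_t}.
$$

Consequently,

$$
E\sum_{t<T}\omega_t^{\,r}\,\mathbf 1_{\mathcal E_t}\ge\epsilon\,(\sqrt n/4)^r\,H(T). \tag{8}
$$

To bound the same sum from above, put $\Gamma(t)=\sum_is_{K_i(t)}/w_{K_i(t)}$ and $T'=T+r$. Call a slot *exposed* if it is silent and $K_h\ge r$. In an exposed slot, $o_i\ge1-1/w_r$ for every leaf. Summing (2) over leaves and slots, and using $\Gamma\le\sum_iZ_i$, gives

$$
E\Big[\Gamma(T')+\Big(1-\frac1{w_r}\Big)\sum_{t<T'\text{ exposed}}\Gamma(t)\Big]\le nT'. \tag{9}
$$

On $\mathcal E_t$, the hub attempts and collides in each of the slots $t+1,\dots,t+r$, because $w_0=\dots=w_{r-1}=1$. It thus reaches stage $r$. Let $t^*$ be the first silent slot after $t+r$, or $T'$ if that is earlier. No uncooperative user succeeds strictly between $t$ and $t^*$. This has three consequences.

First, $t^*$ is exposed or equals $T'$. Second, distinct times $t<T$ at which $\mathcal E_t$ occurs have distinct $t^*$. Third, the slow leaves have not moved to lower stages, so

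$$
\Gamma(t^*)\ge\frac{n\,\omega_t^{\,r}}{4C_1}.
$$

By (9), the left side of (8) is at most $CT'$. Therefore $H(T)\le Cn^{-r/2}(T+r)$. Adding the slots that are not quiet,

$$
\limsup_{T\to\infty}\frac{E[D_h(T)]}{T}\le Cn^{-r/2}+e^{-\sqrt n}.
$$

For large $n$ this is less than $\epsilon$, so the hub is not rate stable. ∎

## VI. Conclusion

For every regular rule in our model, we determined the fraction of the cooperative region that a controller can guarantee. Over all networks it is one if (1) holds and zero otherwise. Over separated networks it is $1/b$ for unbounded rules and zero for bounded ones. Small changes to a protocol can be decisive: the rule $1,2,3,\dots$ has $\gamma_{\rm all}=0$, while $1,1,2,3,\dots$ has $\gamma_{\rm all}=1$.

These are throughput results. Our bounds on frame lengths grow at least exponentially with $M$, so they give no practical delay guarantee. The zeros are worst cases over networks, and they do not narrow the single-channel bounds of [2]. We have not treated irregular rules, different rules for different users, uniform contention windows, retry limits or carrier sensing.

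## Appendix A

*Proof of Lemma 1.* Let $Q_m$ be the backlog of $v$ at the start of frame $m$, and let $A_m$ count its arrivals during that frame. By the definition of an offer,

$$
Q_{m+1}\le(Q_m-Y_m)^++A_m.
$$

Arrivals are bounded, so $A_m\le CT_m$. By Wald's identity, $E[A_m]=\lambda_vE[T_m]$ conditionally on the preceding frames. Squaring gives

$$
E[Q_{m+1}^2]-E[Q_m^2]\le C-2E[Q_m],
$$

and hence $\sum_{m<n}E[Q_m]\le Cn$.

The first $n$ slots lie within the first $n$ frames. Frame $m$ contributes at most $T_m(Q_m+CT_m)$ to the sum of the backlogs. Thus $\sum_{t<n}E[Q_v(t)]\le Cn$, which is strong stability.

At most one packet departs per slot. If $Q_v(t)\ge\eta2^j$ for some $t\le2^j$, where $0<\eta<1$, then $\sum_{t\le2^{j+1}}Q_v(t)\ge\eta^24^j/2$. By Markov's inequality, this has probability $O(2^{-j})$. The Borel–Cantelli lemma gives rate stability. ∎

## Appendix B

For a steerable rule there is a constant $B$ with $s_{k+1}+1\le B(s_k+1)$ for all $k$. In particular, $w_k\le B^{k+1}$. At stage $k$, the expected upward jump of $Z_u^2$ in one slot is at most

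$$
\frac{s_{k+1}^2-s_k^2}{w_k}=s_k+s_{k+1}\le C(Z_u+1).
$$

Recall that the expected upward jump of $Z_u$ is at most one. Hence, starting from $Z_u=z$, any stopping time $\nu\le n$ satisfies

$$
E[Z_u(\nu)]\le z+n,\qquad E[Z_u(\nu)^2]\le C(z+n+1)^2. \tag{10}
$$

*Proof of Lemma 3.* We claim that a user $u$ that starts a round at stage $k$ succeeds in that round with probability at least $c/w_k$. Consider the event that both of the following hold:

- no uncooperative user receives a packet in the round, except that $u$ receives one in the silent slot;
- no user attempts from a stage of $r$ or more, except that $u$ attempts in the silent slot.

Attempts at stages below $r$ are certain. On this event, the $r$ jammed slots therefore take a nonempty user from stage $j$ to stage $\max(j,r)$, and empty users stay empty. In the silent slot, $u$ transmits alone. The event has probability at least $c/w_{\max(k,r)}\ge c/(w_rw_k)$, which proves the claim.

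Let $Z=s_k$ and $Z'$ be the values of $Z_u$ before and after the round. A success lowers $Z_u$ by at least $Z$, and lowers $Z_u^2$ by at least $Z^2$. The bounds on upward jumps give

$$
E[Z']\le Z+r+1-c\,\frac{s_k}{w_k}, \tag{11}
$$

$$
E[Z'^2]\le Z^2+C(Z+1)-cZ\,\frac{s_k}{w_k}\le Z^2-Z+C. \tag{12}
$$

The last inequality uses $s_k/w_k\to\infty$.

Given $L\ge1$, choose $k_1$ so that $cs_k/w_k\ge L+\kappa$ for all $k>k_1$. Call a round *low* if it starts with all stages at most $k_1$, and *high* otherwise. By (11), the drift of $\sum_uZ_u$ is at most $-L$ in a high round and at most $\kappa$ in a low round.

From the start of a low round, the reset ends within $M$ rounds with probability at least $c_L=(c/w_{k_1+\kappa})^M$, since it is enough that the users succeed in turn. The expected number of low rounds is therefore at most $M/c_L$. Summing the drift, first up to a finite horizon, shows that the expected number of high rounds is at most $(\Phi+\kappa M/c_L)/L$. The total number $N$ of rounds thus satisfies

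$$
E[N]\le\Phi/L+C_L. \tag{13}
$$

Since $R=(r+1)N$, the first assertion follows.

Let $\Phi_j$ be $\sum_uZ_u$ after $j$ rounds. The argument for (13), with $L=1$, bounds the conditional mean of $N-j$ by $\Phi_j+C$ on the event $j<N$. Summing (12) gives $E\sum_{j<N}\Phi_j\le\Phi^2+CE[N]$. Therefore

$$
E[N^2]\le2E\sum_{j<N}(N-j)\le2E\sum_{j<N}(\Phi_j+C)\le C(\Phi+1)^2.
$$

This proves the second assertion. ∎

## Appendix C

*Proof of Lemma 4.* We first analyze one trial from a settled state. Let $\mathcal D$ be the event that all stages are at least $k$ when the jam ends. Under continuous jamming, user $u$ reaches stage $k$ in at most $1/\lambda_u+s_k$ slots on average. By (4) and Markov's inequality, $P(\mathcal D^c)=o(1)$.

*Step 1: a trial passes with probability at least $c$.* Let $\mathcal G$ be the event that every stage equals $\kappa$ after the first $\kappa$ slots of the jam. It occurs if each user attempts in every slot until it reaches stage $\kappa$ and then makes no attempt in the rest of those slots. Since $w_\kappa>1$, we have $P(\mathcal G)\ge c$, independently of $k$.

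Let $\theta_u\ge1$ be the number of slots from the end of the jam to the next attempt of $u$. Users evolve independently while jammed, so the $\theta_u$ are i.i.d. given $\mathcal G$. Given also the stages $K_u$ at the end of the jam, they are independent geometric variables with means $w_{K_u}$.

Given $\mathcal G$, the probability of a tie among the $\theta_u$ is at most $P(\mathcal D^c\mid\mathcal G)+M^2/w_k=o(1)$. For every $\delta>0$ we have $w_j\le\delta s_j+C_\delta$ for all $j$. By (10),

$$
E[\theta_u\mid\mathcal G]\le\delta(s_\kappa+\tau)+C_\delta,
$$

so this mean is $o(\tau)$. With conditional probability $1-o(1)$, the $\theta_u$ are thus distinct and at most $\tau$.

By symmetry, with conditional probability at least $(1-o(1))2^{-M}$, this happens and the uncooperative members of $I$ all precede the other uncooperative users. Up to the last of their first attempts, only members of the independent set $I$ transmit. All those attempts succeed, and the trial passes.

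This proves the claim for large $k$. For each of the finitely many other $k\in\mathcal K$, the passing probability is also bounded below. Indeed, given $\mathcal G$, there is a positive probability that the uncooperative users attempting in the first race slot are exactly those in $I$.

*Step 2: members of $I$ lose little service.* For $v\in I$, set $X_v=0$ if the trial fails or if $Q_v=0$ at some slot boundary of the trial. Otherwise let $X_v$ be the number of hold slots in which $v$ delivers no packet. We show that $E[X_v]=o(\ell)$. The event $\mathcal D^c$ contributes $o(\ell)$.

If $v$ is adaptive, it transmits throughout the jam, race and hold. Its uncooperative neighbors cannot succeed during those steps, so on $\mathcal D$ they remain at stage $k$ or higher. Each hold slot fails with probability at most $q=M/w_k=o(1)$.

Now let $v$ be uncooperative. Call a slot of the race or hold *protected* if, at its start, all of the following hold:

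- $\mathcal D$ has occurred;
- $v$ has already succeeded in this trial, and none of its uncooperative neighbors has;
- $Q_v$ has been positive at every slot boundary of the trial so far.

The protected slots form an interval of length at most $2\ell$, which begins with $v$ at stage zero. In a protected slot, some neighbor of $v$ transmits with probability at most $q$, independently of whether $v$ attempts.

Let $n_j$ be the expected number of protected slots in which $v$ is at stage $j$. The expected number of its attempts in those slots is $n_j/w_j$. Each protected attempt at stage $j+1$ follows a distinct protected collision at stage $j$. Hence

$$
\frac{n_{j+1}}{w_{j+1}}\le q\,\frac{n_j}{w_j},\qquad\text{so}\qquad n_j\le2\ell\,q^jw_j.
$$

Since $w_j\le B^{j+1}$ and $q\to0$, we get $\sum_{j\ge r}n_j\le C\ell q^r$ for large $k$.

At stages below $r$, user $v$ is certain to attempt, so no neighbor can succeed. By (4),

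$$
P(\text{a neighbor succeeds in a protected slot})\le q\sum_{j\ge r}n_j\le C\ell q^{r+1}=o(1).
$$

The expected number of protected slots in which $v$ delivers nothing is at most $2\ell q+\sum_{j\ge r}n_j=o(\ell)$.

Finally, suppose that $\mathcal D$ occurs, the trial passes, $Q_v$ stays positive, and no neighbor succeeds in a protected slot. Then every hold slot is protected. This proves $E[X_v]=o(\ell)$.

*Step 3: from trials to frames.* The reset starts within $3\ell$ slots of a settled state. By (10), its initial value $\Phi$ satisfies $E[\Phi]\le C\ell$ and $E[\Phi^2]\le C\ell^2$. Lemma 3 gives $E[R]=o(\ell)$ and $E[R^2]\le C\ell^2$. A trial therefore spends $o(\ell)$ slots outside its hold on average, and its total length has second moment at most $C\ell^2$.

Every trial starts settled. By Step 1, a frame reaches its $j$th trial with probability at most $(1-c)^{j-1}$. The frame contains exactly one hold, so $T\ge\ell$ and $E[T]\le\ell+o(\ell)/c$. By Minkowski's inequality,

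$$
E[T^2]^{1/2}\le C\ell\sum_{j\ge1}(1-c)^{(j-1)/2}\le C\ell.
$$

User $v\in I$ is offered $Y_v=\ell-X_v$, where $X_v$ is taken from the last trial. Failed trials have $X_v=0$, so summing Step 2 over the trials gives $E[\ell-Y_v]\le o(\ell)/c$. ∎

*Proof of Corollary 1.* Put $W=2^k$. Here $r=1$, $w_k=W$ and $s_k=W-1$, so (4) holds with $\tau=\lceil W^{4/3}\rceil$ and $\ell=\lceil W^{5/3}\rceil$. Use trials without the reset, started from arbitrary states.

The bound $P(\mathcal D^c)=o(1)$ is unchanged. Given $\mathcal D$, the $\theta_u$ are i.i.d. geometric with mean $W=o(\tau)$. The symmetry argument of Step 1 gives a passing probability of at least $(1-o(1))2^{-M}$. Step 2 holds with constants independent of $k$, because $w_j\le2^j$. Step 3 holds with $R=0$. The conclusions of Lemma 4 follow, and the proof of Theorem 3(b) applies. ∎
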